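# On the Interpolation of Hysteresis Data by Duhem Operators with Clockwise Input-Output Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which measured hysteresis curves can be reproduced exactly by a scalar Duhem operator with clockwise (CW) input-output dynamics. The data are finitely many smooth branches; branches of the same direction are disjoint, and branches of opposite directions meet transversally. From the reversal points and crossings we compute two compact sets, and we prove that a CW operator reproducing the data exists if and only if these sets are disjoint. The slopes of the operator may be confined to any open interval containing the measured slopes and a positive number. When the test is passed, the operator can be taken smooth, with a smooth storage function and a single anhysteresis curve. The points through which this curve can pass are exactly those outside the two sets. Energy balance does not imply the test: we exhibit two disjoint clockwise loops that no CW Duhem operator can produce together.

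## 1. Introduction

A hysteretic element, such as a friction contact or a yielding spring, is usually known through the curves that it traces in the input-output plane. If the input $u$ is a displacement and the output $y$ is a force, a model fitted to these curves should not deliver an unbounded amount of work. This requirement is the clockwise (CW) property

$$\liminf_{T\to\infty}\int_0^T y(t)\dot u(t)\,dt>-\infty, \tag{1}$$

the counterpart of the counterclockwise property of Angeli [2]. It holds whenever there is a storage function in the sense of Willems [15], that is, a function $H\ge 0$ with

$$\frac{d}{dt}H(u(t),y(t))\le y(t)\dot u(t). \tag{2}$$

The output of a Duhem operator follows a slope field $f_1$ while the input increases and a slope field $f_2$ while it decreases. Ouyang, Andrieu and Jayawardhana [10] gave sufficient conditions for (2), with an explicit $H$. Their main hypothesis, condition (A), is that $f_1\ge f_2$ on and below the graph of an anhysteresis function and $f_1<f_2$ above it. The counterclockwise case is treated in [6]. Later work covers Duhem operators with butterfly loops [14] and the storage functions of backlash [7]; see also the survey [5]. These results start from a given operator. Identification methods start from data but work within a fixed family, such as the semilinear models of [9] or the model built from one major loop in [12].

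The conclusion of [10] suggests using the CW property to narrow the class of operators fitted to measurements. This leads to an inverse question, which to our knowledge has not been studied: *which measurements can be reproduced by some CW Duhem operator?*

One might expect that it suffices for every closed path in the data to absorb work, much as the absence of bad cycles suffices in Afriat's theorem on demand data [1]. As an illustration that this fails, consider the polygonal loop

$$(0,1)\to(2,0)\to(0,-1)\to(1,0)\to(0,1)$$

and the loop which ascends along $y=-u(u+1)$ and descends along $y=u(u+1)$ for $-1\le u\le 0$. The two loops are simple, clockwise and disjoint. Each is produced by a CW Duhem operator. Yet every CW Duhem operator misses one of them by at least $1/4$ (Section 4.1).

In Theorem 1 we answer the question for finitely many smooth branches that meet transversally, allowing bounds on the slopes. Each reversal point or crossing has a sign, and the points of each sign generate a compact hull. A CW fit exists exactly when the two hulls are disjoint. The competing operators are arbitrary $C^1$ Duhem operators, with no hypothesis on the set $\{f_1=f_2\}$. Theorem 2 shows that the hulls are also exactly the places where the data determine the sign of $f_1-f_2$. The test is finite, but by Proposition 1 it cannot be reduced to checking subfamilies of bounded size.

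The closest results in spirit are interpolation with positive-real functions [16] and the interpolation conditions for port-Hamiltonian systems in [13]. Those conditions are inequalities between measured values, whereas ours is a separation condition in the plane. Hysteresis graphs are realized by gradient flows with internal variables in [11]; here the state is only the measured pair $(u,y)$. Related extension problems for plane curves appear in [3, 8]. Our hulls use the idea of a viability kernel [4], and our storage function adapts the formula of [10].

## 2. Duhem operator and hysteresis records

Points of the plane are written $(u,y)$, with $u$ horizontal. The abscissa of a point $w$ is $u_w$. The vertical slice of a set $S$ is $S(u)=\{y:(u,y)\in S\}$.

### 2.1. Clockwise Duhem operators

The Duhem operator maps a locally absolutely continuous input $u$ and an initial value $y_0$ to the solution of

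$$\dot y=f_1(u,y)\max\{0,\dot u\}+f_2(u,y)\min\{0,\dot u\},\qquad y(0)=y_0 .$$

As in [10], we assume that $f_1,f_2\in C^1(\mathbb R^2)$ and that this solution always exists for all $t\ge0$. We put $F=(f_1-f_2)/2$.

The maximal solutions of $dy/du=f_1$ are the *ascending curves*, and those of $dy/du=f_2$ are the *descending curves*. By the existence assumption, ascending curves extend to $u=+\infty$ and descending curves extend to $u=-\infty$.

**Definition 1.** The operator is *clockwise* (CW) if (1) holds for every input and every initial value. A *storage function* is a $C^1$ function $H:\mathbb R^2\to[0,\infty)$ satisfying (2) almost everywhere along every solution.

### 2.2. Records and fits

**Definition 2.** A *branch* is the graph of a $C^\infty$ function on a compact interval of positive length, labelled ascending or descending. A *record* is a finite family of branches such that:

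- **(R1)** branches with the same label are disjoint;
- **(R2)** an ascending and a descending branch have different slopes at every common point.

The branches may come from one experiment or from several. Condition (R1) loses nothing: branches with the same label that meet must lie on one curve of the operator, and can then be merged. Condition (R2) is a genericity assumption.

Throughout, $J$ is an open interval, possibly unbounded, which contains a positive number and all slopes of the branches. The choice $J=\mathbb R$ imposes no constraint, $J=(0,\infty)$ asks for increasing curves, and a bounded $J$ limits the stiffness.

**Definition 3.** A *fit* of a record is a Duhem operator such that $f_1$ and $f_2$ take values in $J$ and every branch lies on a curve with the same label. A fit is *regular* if:

- $f_1$ and $f_2$ are bounded and $C^\infty$;
- it has a $C^\infty$ storage function;
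- the set $\{F=0\}$ is a smooth properly embedded line, its *anhysteresis curve*, with $F>0$ on one side and $F<0$ on the other.

Every record has a fit, obtained by extending the measured slopes with a partition of unity. The issue is whether it has a CW fit.

The reflection $(u,y)\mapsto(-u,-y)$ preserves slopes and the CW property. It exchanges left with right and ascending with descending, and it changes the sign of $F$. We call it *the symmetry*.

## 3. Main result

The statement needs three ingredients: the signs of the nodes, the two hulls, and a way to compute the hulls.

### 3.1. Signs of the nodes

A *node* is a common point of two branches, for instance a reversal point or a crossing. By (R2) there are finitely many nodes. A node is *positive* if the ascending slope there exceeds the descending slope, and *negative* otherwise. Every fit has $F>0$ at the positive nodes and $F<0$ at the negative nodes.

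For a CW operator these signs propagate.

**Lemma 1.** *Consider a CW Duhem operator. Let $O_+$ be the set of points $w$ whose ascending curve contains a point with $F>0$ at or to the right of $w$. Let $O_-$ be the set of points $w$ whose ascending curve contains a point with $F<0$ at or to the left of $w$. Then:*

1. *the sets $O_+$ and $O_-$ are open and disjoint, with $F\ge0$ on $O_+$ and $F\le 0$ on $O_-$;*
2. *the same two sets are obtained if descending curves are used instead.*

The proof is in Appendix A.

### 3.2. Hulls

A *path* is the graph of a function on an interval whose difference quotients, over each compact subinterval, lie in a compact subset of $J$. We identify a path with its function. Branches are paths, and the class of paths is closed under concatenation, maximum and minimum. A *left ray* from $w$ is a path over $(-\infty,u_w]$ ending at $w$. *Right rays* are defined likewise.

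**Definition 4.** A set $S\subset\mathbb R^2$ is *negatively saturated* if:

- **(S1)** whenever a point of a branch lies in $S$, so does the part of that branch to its right;
- **(S2)** from every point outside $S$ there is a left ray that avoids $S$.

It is *positively saturated* if the same holds with left and right exchanged. The *negative hull* $K_-$ is the smallest negatively saturated set containing the negative nodes. The *positive hull* $K_+$ is the smallest positively saturated set containing the positive nodes.

The hulls exist because the plane is saturated and intersections of saturated sets are saturated. They depend only on the record and on $J$.

### 3.3. Computation of the hulls

By the symmetry it suffices to compute $K_-$. For a compact set $C$, let $T(C)$ be the set of points from which every left ray meets $C$. Consider the following procedure.

> Start with the smallest set $C$ that contains the negative nodes and satisfies (S1). While some branch has its left endpoint in $T(C)\setminus C$, add that branch to $C$ and close $C$ under (S1).

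Let $u_1<\dots<u_m$ be the abscissae of the nodes and of the endpoints of branches, and put $u_{m+1}=\infty$. Over $(u_k,u_{k+1})$ the set $C$ consists of graphs $c_1<\dots<c_s$. Put $c_0=-\infty$ and $c_{s+1}=\infty$. Define the gaps $G_j(u)=(c_j(u),c_{j+1}(u))$, using the limits of the $c_j$ at the ends of the interval.

**Lemma 2.** *The procedure adds each branch at most once. At every stage $T(C)$ is compact. Its complement $V$ satisfies $V(u)=\mathbb R\setminus C(u)$ for $u\le u_1$, and*

$$V(u)=\Big(\bigcup_{j=0}^{s}G_j(u)\cap\big[(V(u_k)\cap G_j(u_k))+(u-u_k)J\big]\Big)\setminus C(u) \tag{3}$$

*for $u_k<u\le u_{k+1}$. When the procedure stops, $K_-=T(C)$.*

The proof is in Appendix B.

**Remark 1.** In (3), each component of $V(u_k)$ yields at most one interval, and an interval can be split only at a node or an endpoint. Hence the hulls can be computed and compared in a number of operations polynomial in the number of nodes and branches. Here an operation is an arithmetic step, an evaluation of a branch, or the intersection of a branch with a line of slope $\inf J$ or $\sup J$.

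**Example 1.** Let $\Gamma$ be the polygonal loop of the Introduction. Let $J=(-M,M)$ with $1<M\le\infty$. The node $(2,0)$ is negative, and $K_-=\{(2,0)\}$.

The other three nodes are positive. The two branches that meet at $(1,0)$ therefore lie in $K_+$, together with all points from which no right ray avoids them. These points form the set

$$Q=\{0\le u\le 1,\ |y|\le 1-u\}\ \cup\ \{u<0,\ |y|\le 1+Mu\},$$

whose second part is empty if $M=\infty$. Since $Q$ is positively saturated, $K_+=Q$.

### 3.4. Records with a clockwise fit

**Theorem 1.** *Consider a record satisfying (R1) and (R2), and an open interval $J$ containing a positive number and all slopes of the branches. The following are equivalent.*

1. *The record has a CW fit.*
2. *$K_+\cap K_-=\emptyset$.*
3. *The record has a regular fit.*

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $K_+\cap K_-=\emptyset$.*

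1. *Every CW fit has $F\ge0$ in a neighbourhood of $K_+$ and $F\le0$ in a neighbourhood of $K_-$.*
2. *For each $z\notin K_+\cup K_-$ there are regular fits with $F(z)>0$, with $F(z)=0$, and with $F(z)<0$.*

*Consequently, the union of the anhysteresis curves of all regular fits is $\mathbb R^2\setminus(K_+\cup K_-)$.*

Both theorems are proved in Appendix C.

The construction of a fit can be described as follows. We attach tails to $K_-$ until all its points can be continued to the right, without meeting $K_+$ and without losing saturation. The enlarged set is invariant for a slope field tangent to all branches. After smoothing this field, no ascending curve leads from a negative node to a positive one. The anhysteresis curve is then drawn across the ascending curves, between the two kinds of nodes.

**Remark 2.** For $J=\mathbb R$, increasing diffeomorphisms of the two axes preserve the signs of nodes and carry hulls to hulls. The existence of a CW fit is therefore unaffected by a nonlinear recalibration of either sensor, although such a recalibration changes the work integrals.

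The next result shows that the obstruction is global.

**Proposition 1.** *Let $J=\mathbb R$. For every $n\ge1$ there is a record with $2n+4$ branches which has no CW fit, although every proper subfamily has a regular fit.*

*Proof.* The record has three parts.

- The upper wall is the polygon through $(0,2),(1,1),(2,2),\dots,(2n-1,1),(2n,2),(2n+1,0)$. Its rising segments are labelled ascending and its falling segments descending.
- The lower wall is the ascending branch $y=0$ over $[0,2n+1]$.
- Over $[0,\frac12]$ there are an ascending branch $y=\frac34-\frac u2$ and a descending branch $y=\frac14+\frac u2$.

The last two branches meet at the only negative node, $w=(\frac12,\frac12)$. Every wall branch has a positive node at its right end, so both walls lie in $K_+$. Every right ray from $w$ meets a wall. Hence $w\in K_+\cap K_-$.

If a branch through $w$ is deleted, then $K_-=\emptyset$. If a wall branch is deleted, then $K_-=\{w\}$, and a right ray from $w$ escapes through the opening. In that case consider the set of points from which every right ray meets the remaining wall branches. It contains the positive nodes and misses the two branches through $w$. It is therefore positively saturated, and $w\notin K_+$. Theorem 1 applies in both cases. ∎

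## 4. Examples

### 4.1. Two clockwise loops

For $t<1$, let $L_t$ be the loop over $[t-1,t]$ which ascends along $y=(u-t+1)(t-u)$ and descends along its negative. It is disjoint from the loop $\Gamma$ of Example 1. Its left tip is a positive node and its right tip is a negative node. Taken alone, each of $\Gamma$ and $L_t$ has disjoint hulls.

Consider the record $\Gamma\cup L_t$ with $J=(-M,M)$, $1<M\le\infty$, and read $1/\infty$ as $0$. Then $K_-=\{(t,0),(2,0)\}$. If $t\ge-1/M$, then $(t,0)\in Q\subset K_+$. If $t<-1/M$, then $K_+=Q\cup\{(t-1,0)\}$. Thus

$$\Gamma\cup L_t\ \text{ has a CW fit}\iff t<-1/M .$$

For $0\le t<1$ there is no CW fit at all. As $t\uparrow0$, the slope bound needed for a CW fit tends to infinity, although all measured slopes lie in $[-1,1]$.

The obstruction survives measurement error. Take $t=0$, and drive a CW Duhem operator through one period of each of the two inputs, from any initial values. Suppose that both outputs stay at distance less than $1/4$ from the record.

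Let $r$ and $d$ be the ascending and descending curves of the operator which meet at the reversal $w$ of the response to $L_0$. Thus $u_w=0$ and $r(-\frac12)>0>d(-\frac12)$. If $F\ge0$ along $r$ over $[-\frac12,0]$, the comparison principle would give $r(0)>d(0)$. Hence $w\in O_-$.

Let $r_0$ and $d_0$ be the curves which meet at the reversal $u=1$ of the response to $\Gamma$. Then $r_0(0)<r(0)<d_0(0)$, and so $r(1)>r_0(1)=d_0(1)$. If $F\le0$ along $r$ over $[0,1]$, comparison would give $r(1)<d_0(1)$. Hence $w\in O_+$, which contradicts Lemma 1.

Negative slopes play no role here. Adding $\sigma u$ to all outputs, with $\sigma>1$, makes the measured slopes positive and leaves this argument unchanged.

### 4.2. A single experiment

Consider the polygonal trajectory

$$(-1,\tfrac14)\to(\tfrac12,0)\to(-3,0)\to(5,3)\to(0,-1)\to(1,0)\to(0,1).$$

It never visits a point twice, so there is no closed path on which to test the energy balance. Moreover, no branch has a negative node to the left of a positive one. However, the negative node $(\frac12,0)$ lies between the two branches that end at the positive node $(1,0)$. It therefore belongs to both hulls, and the trajectory has no CW fit.

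### 4.3. A record that needs more than an anhysteresis function

Take $L_0$ together with its translate by $(1,1)$. The hulls consist of the four tips, so there is a regular fit. On the other hand, the positive node $(0,1)$ lies directly above the negative node $(0,0)$. No fit can therefore satisfy condition (A) of [10]. For this record the anhysteresis curve of a regular fit is never a graph over $u$ with $F<0$ above it.

## 5. Conclusion

For finite records of smooth, transversal branches, a CW Duhem fit with slopes in a prescribed interval exists exactly when two computable hulls are disjoint. The test can be applied before a parametric family is chosen. If it fails, no CW scalar Duhem operator with those slopes reproduces the data. If it succeeds, there is a smooth dissipative model, and the hulls give the exact region that its anhysteresis curve must avoid. Tangential contacts, sampled data and the best approximation error for a general record are not treated here.

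## Appendix A. Proof of Lemma 1

We first show that, along an ascending or a descending curve, a point with $F<0$ never lies to the left of a point with $F>0$. By the symmetry it suffices to treat an ascending curve $r$.

Suppose that $F(a,r(a))<0<F(b,r(b))$ with $a<b$. Multiply $f_2$ by a smooth compactly supported cutoff which equals $1$ near this arc of $r$. Let $d_q$ be the solution of the modified descending equation with $d_q(a)=q$. Define $h$ on $[a,b]$ by $d_{h(u)}(u)=r(u)$.

Differentiation gives $(\partial_qd_q)\,h'=2F$ along $r$, and $\partial_qd_q>0$. Hence $h'(a)<0<h'(b)$, and the minimum $\mu$ of $h$ is smaller than $h(a)$ and $h(b)$.

For $q$ slightly larger than $\mu$, let $(a',b')$ be a component of $\{h<q\}$. On this interval $d_\mu\le r<d_q$, and $r=d_q$ at both ends. Since $d_q-d_\mu\to0$ uniformly as $q\downarrow\mu$, we may assume that $d_q$ is a descending curve of the original operator over $[a',b']$.

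An input oscillating between $a'$ and $b'$ now gives a periodic solution. Its work per period is $\int_{a'}^{b'}(r-d_q)\,du<0$, which contradicts (1).

This proves that $O_+$ and $O_-$ are disjoint and gives the signs of $F$ on them. They are open by continuous dependence on initial values.

For the second assertion, let $r$ and $d$ be the ascending and descending curves through $w$. Suppose that $r$ reaches a point with $F>0$ at an abscissa $b\ge u_w$, while $F\le0$ along $d$ at and to the right of $w$. By the first part, $F\ge0$ along $r$ over $[u_w,b]$. Thus

$$r'\ge f_2(u,r),\qquad d'\ge f_1(u,d).$$

The comparison principle gives $r\ge d$ and $d\ge r$ wherever both are defined in $[u_w,b]$. So $d$ extends to $b$ and passes through the point with $F>0$, a contradiction.

If the roles of $r$ and $d$ are exchanged, both differential inequalities are reversed and the same contradiction follows. This proves the assertion for $O_+$. The symmetry gives it for $O_-$. ∎

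## Appendix B. Proof of Lemma 2

At every stage $C$ is a finite union of terminal parts of branches, each starting at a node or an endpoint. In particular $C$ is compact. A branch that has been added has its left endpoint in $C$, so it is not added again.

A ray that avoids $C$ has positive distance from $C$, and its small translates also avoid $C$. Hence $T(C)$ is closed. Fix two different slopes in $J$. Through each point of $T(C)$, the lines with these slopes both meet $C$. Hence $T(C)$ is bounded.

The formula for $u\le u_1$ is clear. For $u_k<u\le u_{k+1}$, a left ray from $(u,y)$ that avoids $C$ stays in one gap over $[u_k,u]$, and its mean slope there lies in $J$. This gives one inclusion in (3).

Conversely, let $y$ belong to the right side of (3). There are $j$ and $y_0\in V(u_k)\cap G_j(u_k)$ such that $y\in G_j(u)$ and the chord $l$ from $(u_k,y_0)$ to $(u,y)$ has slope in $J$. The gap has positive width throughout $[u_k,u]$. For small $\delta>0$, the path

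$$\max\{c_j+\delta,\ \min\{l,\ c_{j+1}-\delta\}\}$$

joins the two points and avoids $C$. It can be continued to the left from $(u_k,y_0)$. This proves (3).

If $C\subset K_-$, then $T(C)\subset K_-$ by (S2). By induction, the final set $T(C)$ is contained in $K_-$. It remains to show that it is negatively saturated.

It satisfies (S2), because a left ray that avoids $C$ also avoids $T(C)$. For (S1), suppose that a point $w$ of a branch lies in $T(C)\setminus C$. Since $C$ satisfies (S1), the part of the branch to the left of $w$ avoids $C$. The left endpoint of the branch must then lie in $T(C)\setminus C$, contrary to the stopping rule. Thus $T(C)$ meets the branches only in $C$, and (S1) holds. ∎

## Appendix C. Proof of Theorems 1 and 2

A regular fit is CW, since it has a storage function.

Now take any CW fit. The set $O_+$ contains the positive nodes. It satisfies the positive version of (S1), by its two descriptions in Lemma 1. From a point outside $O_+$, the ascending curve is a right ray that avoids $O_+$. Hence $K_+\subset O_+$, and by the symmetry $K_-\subset O_-$. Lemma 1 now shows that the hulls are disjoint, and it gives part 1 of Theorem 2. Since $F$ takes both signs near each point of the anhysteresis curve of a regular fit, that curve avoids the hulls.

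For the rest of the proof, assume that the hulls are disjoint. Fix $z\notin K_+\cup K_-$; such points exist by compactness. Fix also a positive number $\kappa\in J$. We construct a regular fit with any prescribed sign of $F(z)$, which completes both theorems.

**Step 1. Reduction to bounded slopes.** Let $C$ be the final set in Lemma 2. Exhaust $J$ by increasing bounded open intervals $I_k$, with $\bar I_k\subset J$, which contain $\kappa$ and the slopes of the branches. Let $T_k(C)$ be defined like $T(C)$, using $I_k$ in place of $J$.

These compact sets decrease to $K_-$. Indeed, a ray avoiding $C$ can be made straight outside a compact interval, and it is then a ray for some $I_k$. The same holds on the positive side.

For large $k$, the two resulting sets are disjoint and omit $z$. Each also omits the finitely many branch endpoints that lie outside the corresponding hull. By the last paragraph of Appendix B, they are saturated with respect to $I_k$.

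Fix such an interval $I=I_k=(\alpha,\beta)$. Call the negatively saturated set $A$ and the positively saturated set $B$. From now on, paths and saturation refer to $I$.

**Step 2. Banded sets and dead ends.** Call a closed set $S$ *banded* if its vertical slices are finite unions of compact intervals and there is a finite set $E\supset\{u_1,\dots,u_m\}$ with the following property. Over each component of $\mathbb R\setminus E$:

- $S$ is a finite union of disjoint bands $\{\ell(u)\le y\le h(u)\}$, each with $\ell<h$ throughout or $\ell=h$ throughout;
- each $\ell$ and each $h$ is either a piece of a branch, or an affine function with slope in $\bar I$ that meets no branch there.

The sets $A$ and $B$ are banded. Indeed, by (3), their boundaries between consecutive $u_k$ lie on branches and on finitely many lines of slope $\alpha$ or $\beta$. Each such line meets a branch at most once. It suffices to add to $E$ the abscissae of all intersections among these lines and branches.

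A *dead end* of $S$ is a point of $S$ that is not a limit of points of $S$ with larger abscissa. Let $S$ be banded and negatively saturated. If $S$ contains a segment $\{a\}\times[y_1,y_2]$ with $y_1<y_2$, then by (S2) it contains the triangle

$$\{u\ge a,\quad y_1+\beta(u-a)\le y\le y_2+\alpha(u-a)\}.$$

Thus a dead end is isolated in its slice. Dead ends lie over $E$, so there are finitely many. Moreover, if $e$ is a dead end or a point outside $S$, then

$$S\cap\{u\ge u_e\}\subset\{e\}\quad\text{in a neighbourhood of }e. \tag{4}$$

**Step 3. Attaching tails.** We prove the following claim.

> Let $S$ be banded and negatively saturated. Let $P$ be closed and positively saturated, with abscissae bounded above. Suppose that $S$ and $P$ are disjoint and together contain all nodes. Let $e\notin P$ be a dead end of $S$ or a point outside $S$. Then there is a path $\gamma$ going right from $e$ such that $S\cup\gamma$ is banded, negatively saturated and disjoint from $P$. The dead ends of $S\cup\gamma$ are among those of $S$ other than $e$.

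From every point outside $P$ there is a polygonal right ray, with finitely many pieces, that avoids $P$. To obtain it, inscribe a fine polygon in a ray given by (S2), and continue straight once past $P$.

Starting at $e$, build $\gamma$ by two rules.

- If a branch continues to the right from the current point, follow it to its right endpoint.
- Otherwise, follow a polygonal right ray avoiding $P$ until it next meets a branch, or forever if it meets none.

Stop at the first point of $S$ other than $e$, if there is one. By (4) this stopping rule is well defined.

Following a branch never leads into $P$, because $P$ is positively saturated. Hence $\gamma$ avoids $P$, and its points outside $S$ are not nodes. Each branch is followed at most once, so $\gamma$ has finitely many pieces. It follows that $S\cup\gamma$ is banded and satisfies (S1). The statement about dead ends holds because $\gamma$ is either infinite or ends in $S$.

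To check (S2), take $w\notin S\cup\gamma$ and a left ray $\pi$ from $w$ that avoids $S$. Suppose that $\pi$ meets $\gamma$, and let $u^*$ be the largest abscissa of a common point. This point is not in $S$. We can therefore choose $v\in(u^*,u_w)$ such that $\gamma$ is defined and lies outside $S$ over $(u_e,v]$.

Assume that $\pi(v)>\gamma(v)$; the other case is analogous. By (4) and compactness, $\gamma+\delta$ avoids $S$ over $[u_e,v]$ for all small $\delta>0$. Take such a $\delta<\pi(v)-\gamma(v)$, and replace $\pi$ over $[u_e,v]$ by $\max\{\pi,\gamma+\delta\}$.

The new path avoids $S\cup\gamma$ and ends at a point above $e$. Continue from there by a left ray avoiding $S$. This ray cannot meet $\gamma$, and the claim is proved.

We use the claim in three stages.

1. Its symmetric version, applied to $B$ at the point $z$, gives a closed positively saturated set $B^*\supset B\cup\{z\}$. This set is disjoint from $A$, and its abscissae are bounded above.
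2. With $P=B^*$, we remove the dead ends of $A$ one at a time. The resulting closed set does not contain $z$.
3. With $P=B$, we attach a tail at $z$.

We obtain a banded, negatively saturated set $N$ without dead ends. It contains $z$ and all negative nodes, and it contains no positive node. Also, $z$ is not a limit of points of $N$ with smaller abscissa.

**Step 4. A slope field that leaves $N$ invariant.** Let $E$ be the finite set associated with $N$. Over a component of $\mathbb R\setminus E$, list the distinct branches and band boundaries as $c_1<\dots<c_s$.

Define $g(u,\cdot)$ to equal $c_j'(u)$ at $c_j(u)$, to be affine between consecutive $c_j(u)$, and to be constant above $c_s(u)$ and below $c_1(u)$. Put $g=\kappa$ if $s=0$ or $u\in E$.

The field $g$ takes values in $\bar I$. Off $E$ it is continuous and locally Lipschitz in $y$. Over a component with $s\ge1$, the solutions of $x'=g(u,x)$ are

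$$(1-\theta)c_j+\theta c_{j+1}\quad(0\le\theta\le1),\qquad c_1-\theta,\quad c_s+\theta\quad(\theta\ge0). \tag{5}$$

We claim that a continuous function $x$ which solves this equation off $E$, and starts in $N$, stays in $N$ as $u$ increases. Over a component, each solution lies entirely inside or entirely outside $N$. Since $N$ is closed, we need only consider departure from a point $e=(a,x(a))\in N$ with $a\in E$.

As $e$ is not a dead end, it lies in the closure of a band $\{\ell\le y\le h\}$ over the next component. There is only one such band. Otherwise, every left ray from a point between two consecutive such bands would meet $N$, contradicting (S2).

Suppose that $x>h$ over this component. Write $c_j(a)$ for the limit of $c_j$ at $a$. If $x=c_s+\theta$ with $\theta>0$, then $x(a)>h(a)\ge x(a)$, which is absurd. So by (5),

$$x=(1-\theta)c_j+\theta c_{j+1},\qquad c_j\ge h,\quad 0<\theta\le1.$$

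Since $c_{j+1}(a)\ge c_j(a)\ge h(a)\ge x(a)$, we get $c_{j+1}(a)=x(a)$. The curve $c_{j+1}$ is a band boundary or a branch issuing from $e$. In either case it lies in $N$, using (S1) for a branch. It lies above $h$, so a second band has $e$ in its closure. This is a contradiction. The case $x<\ell$ is analogous, and the claim follows.

In particular, going to the right:

**(I)** No such solution leads from a negative node or from $z$ to a positive node, and none leads from a negative node to $z$.

**Step 5. Smoothing.** Call the nodes and $z$ the marked points. Choose an open disc $D$ containing the record and every graph with difference quotients in $\bar I$ that joins two marked points. Extend the function of each branch smoothly a little beyond its endpoints.

Let $k$ be a positive integer. Around each point $w$ of the plane, take a disc of radius less than $1/k$ that meets only branches passing through $w$. Assign to this disc a pair of functions:

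- $(r'(u),d'(u))$, if $w$ is a node on an ascending branch $r$ and a descending branch $d$;
- $(c'(u),c'(u))$, if $w$ lies on exactly one branch $c$;
- the constant pair $(g(w),g(w))$, if $w\in D$ lies on no branch;
- the constant pair $(\kappa,\kappa)$, if $w\notin D$.

Take the discs so small that all values lie in $\bar I$ and that $r'-d'$ has constant sign in the first case. Glue the pairs with a smooth partition of unity to obtain $(f_1^k,f_2^k)$.

This pair is a fit with values in $\bar I$, and it equals $(\kappa,\kappa)$ outside a compact set. Let $\Delta_+$ and $\Delta_-$ be the unions of the closed discs of radius $1/k$ about the positive and the negative nodes. Then

$$\{f_1^k>f_2^k\}\subset\Delta_+,\qquad \{f_1^k<f_2^k\}\subset\Delta_-. \tag{6}$$

Furthermore, $f_1^k\to g$ locally uniformly on the part of $D$ that does not lie over $E$.

For large $k$ the following holds.

**(II)** No ascending curve of $f_1^k$ meets $\Delta_-\cup\{z\}$ and, at the same or a larger abscissa, meets $\Delta_+$. None meets $\Delta_-$ and, at the same or a larger abscissa, passes through $z$.

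Otherwise, the Arzelà–Ascoli theorem gives a subsequence of offending curves converging to a graph that joins two distinct marked points. The limit has difference quotients in $\bar I$, so it lies in $D$ between these points. It therefore solves $x'=g(u,x)$ off $E$, contradicting (I).

Fix such a $k$ and write $f_i=f_i^k$.

**Step 6. The storage function.** Let $Y(u,p)$ be the ascending curve with $Y(0,p)=p$. The map $(u,p)\mapsto(u,Y(u,p))$ is a diffeomorphism of the plane, and $Y_p>0$. For large $|p|$ we have $Y=p+\kappa u$. Let $p_z$ label the curve through $z$.

Let $\Omega_p$ be the set of numbers $s$ such that the curve $Y(\cdot,p)$ meets $\Delta_+$ only at abscissae less than $s$, and meets $\Delta_-$ only at abscissae greater than $s$. By (II), $\Omega_p$ is a nonempty open interval and $u_z\in\Omega_{p_z}$. For large $|p|$ we have $\Omega_p=\mathbb R$. Since $\Delta_\pm$ are compact, the set $\{(s,p):s\in\Omega_p\}$ is open.

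A partition of unity therefore gives a smooth function $\lambda$ with $\lambda(p)\in\Omega_p$ for all $p$, and with $\lambda(p)=-p/\kappa$ for large $|p|$. We may prescribe $\lambda(p_z)$ to be greater than, equal to, or less than $u_z$.

Following the construction in [10], but using ascending curves on both sides of the anhysteresis curve, define

$$H(u,Y(u,p))=H_0+\int_0^pY(\lambda(q),q)\lambda'(q)\,dq+\int_{\lambda(p)}^uY(s,p)\,ds, \tag{7}$$

where $H_0$ is a constant. Differentiating in $u$ and in $p$ gives

$$H_u+f_1H_y=y,\qquad H_y\,Y_p=\int_{\lambda(p)}^uY_p(s,p)\,ds .$$

Thus $H_y$ has the sign of $u-\lambda(p)$. By (6) and the choice of $\lambda$, we have $(f_1-f_2)H_y\le0$ everywhere, and $f_1=f_2$ where $H_y=0$. Consequently

$$H_u+f_1H_y\le y\le H_u+f_2H_y. \tag{8}$$

Multiply the first inequality by $\max\{0,\dot u\}$ and the second by $\min\{0,\dot u\}$. Adding the results gives (2).

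The function $H$ is bounded below. The first integral in (7) is bounded, because $Y(\lambda(q),q)=0$ for large $|q|$. For large $|p|$, the second integral equals $Y(u,p)^2/(2\kappa)$. For $p$ in a bounded set, both $\lambda(p)$ and $Y(s,p)-\kappa s$ are bounded, so the second integral is again bounded below. Choose $H_0$ so that $H\ge0$.

**Step 7. A single anhysteresis curve.** Choose smooth functions $\chi_1,\chi_2\ge0$ which vanish exactly on the ascending branches and on the descending branches, respectively. Take them so small that $\chi_i|H_y|$ is less than $1$ and less than the distance from $\bar I$ to the complement of $J$. Put

$$\tilde f_1=f_1-\chi_1H_y,\qquad \tilde f_2=f_2+\chi_2H_y .$$

These functions are smooth and bounded, take values in $J$, and define a fit. The inequalities (8) remain valid for them, so $H$ is still a storage function.

Finally,

$$\tilde f_1-\tilde f_2=(f_1-f_2)-(\chi_1+\chi_2)H_y .$$

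Away from the nodes $\chi_1+\chi_2>0$, and at the nodes $f_1\ne f_2$. Hence $\tilde f_1-\tilde f_2$ has exactly the sign of $\lambda(p)-u$. Its zero set is the smooth properly embedded line $\{(\lambda(p),Y(\lambda(p),p)):p\in\mathbb R\}$, and the fit is regular. The three choices of $\lambda(p_z)$ give the three signs at $z$. ∎
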